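# The Price of a Blank Coordinate in Bandit Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence single-linkage clustering of $M$ Gaussian arms whose means lie in a $k$-dimensional subspace of $\mathbb R^d$. The other coordinates are blank: they contain only noise. We ask how many more samples a learner needs if it is not told that they are blank. We show that the first blank coordinate can change the coefficient of $\log(1/\delta)$ in the optimal sample complexity, while further ones never do. For $k=1,2,3$, the worst-case factor is $\Theta(M^{2/3})$, $\Theta(M^{1/2})$ and $\Theta(M^{2/5})$, respectively. For each fixed $k\ge4$, it is $\Omega(M^{2/(k+2)})$ and $o(M^{1/2})$. Round-robin sampling loses a factor of at most $4$. We also show that adding a blank coordinate is equivalent to replacing the search for the closest alternative by its semidefinite relaxation. This gives an algorithm that solves only convex programs and is asymptotically optimal whenever the means do not affinely span $\mathbb R^d$.

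## I. Introduction

In Bandit Clustering (BC), a learner samples one of $M$ arms at a time and must recover their clusters with error probability at most $\delta$. As $\delta\to0$, the optimal expected number of samples is asymptotic to $T^*\log(1/\delta)$. We call $T^*$ the optimal slope. Models in which the arms of a cluster share one mean are studied in [3], [4]. Unequal means are allowed in [5], for two clusters on the line, and in [1], [2], where the Single Linkage algorithm (SLINK) defines the clusters. The algorithms ATBOC [2] and EBC [1] repeatedly search for the closest instance with different clusters. In [2], this search is reduced to finitely many quadratically constrained quadratic programs, which are treated by ADMM.

Chandran, Reddy and Bhashyam [1] give the learner a known parameter space. In their simulations, shrinking this space lowers the stopping time but leaves the slope essentially unchanged. Their run-time experiment uses collinear means in $\mathbb R^5$. This suggests a question: *does the slope depend on the dimension of the parameter space, when the means stay the same?*

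For clusters with a common mean, the dimension enters the minimax sample complexity only through a term of order $\sqrt{\log(1/\delta)}$ [4]. In linear bandits, superfluous features can increase the slope [6], because they loosen the constraints that tie the arms together. Our arms are not tied together, and the dependence comes from SLINK itself: an arm buried inside a cluster can leave it by a short move in a new direction. We know of no earlier bound on this effect.

Our results are the following. 1) Only the first blank coordinate affects the slope, and adding it amounts to a semidefinite relaxation. 2) Its worst-case price is $\Theta(M^{2/(k+2)})$ for $k\le3$. For $k\ge4$, our bounds match on well-separated instances, but not in general. 3) The price is at most $4$ under round-robin sampling, and it tends to $1$ as the clustering approaches a tie. 4) An algorithm using only convex programs attains the optimal slope whenever a blank direction exists, without knowing that direction.

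The technical appendix contains all proofs.

## II. Problem Setup

Arm $m\in[M]$ produces i.i.d. samples from $\mathcal N(\theta_m,I_d)$. We write $|\cdot|$ for the Euclidean norm and $B(z,\rho)$ for a closed ball. The number of clusters $K$ is known, with $2\le K<M$. SLINK merges the two closest groups of means until $K$ remain. Let $\mathcal C(\theta)$ be the resulting partition.

A *cut* $(P,Q)$ is a partition of one cluster into two nonempty sets. Its width is $\min_{p\in P,q\in Q}|\theta_p-\theta_q|$. A *bridge* is a pair of arms from different clusters. Let $r$ be the length of a shortest bridge, let $b$ be the largest width of a cut, and put $\Delta=r-b$. Problem instances are assumed to have $\Delta>0$, so that $\mathcal C(\theta)$ does not depend on tie-breaking.

**Definition 1.** An algorithm is *$\delta$-Probably Correct ($\delta$-PC)* if, on every instance $\theta$, its stopping time $\tau_\delta$ is almost surely finite and it outputs $\mathcal C(\theta)$ with probability at least $1-\delta$.

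We regard an instance $\theta\in(\mathbb R^k)^M$ as an instance in every dimension $d\ge k$ by appending zeros. Up to an isometry, this covers means in any $k$-dimensional affine subspace. A learner who is told the subspace faces the problem in dimension $k$. A learner who is not told faces it in dimension $d$.

## III. Lower Bound and the Ambient Dimension

A *witness* $(P,Q,i,j)$ consists of a cut and a bridge of $\mathcal C(\theta)$. We always order the bridge so that $j\notin P\cup Q$. Let $\mathrm{Alt}_d(\theta)$ be the set of $\lambda\in(\mathbb R^d)^M$ for which some witness satisfies
$$|\lambda_p-\lambda_q|\ge|\lambda_i-\lambda_j|\qquad\text{for all }p\in P,\ q\in Q. \tag{1}$$
This is the closure of the set of instances clustered differently from $\theta$. Indeed, if no witness satisfies (1), SLINK returns $\mathcal C(\theta)$. If one does, an arbitrarily small perturbation makes (1) strict and removes all ties, and SLINK then returns another partition.

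For $N\in\mathbb R_+^M$, put $\|x\|_N^2=\sum_mN_m|x_m|^2$. With $\mathcal P_M$ the probability simplex, define
$$\psi_d(w,\theta)=\inf_{\lambda\in\mathrm{Alt}_d(\theta)}\tfrac12\|\lambda-\theta\|_w^2,\qquad T_d^*(\theta)=\Big[\sup_{w\in\mathcal P_M}\psi_d(w,\theta)\Big]^{-1}.$$
Every $\delta$-PC algorithm in dimension $d$ satisfies $\liminf_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\ge T_d^*(\theta)$, by the change-of-measure argument of [7], [1, Theorem 1]. This bound is attained (see Theorem 4). As in [8], we work with an equivalent covering problem.

**Definition 2.** A vector $N\in\mathbb R_+^M$ is a *$d$-certificate* for $\theta$ if $\|\lambda-\theta\|_N\ge1$ for all $\lambda\in\mathrm{Alt}_d(\theta)$. Its *size* is $\sum_mN_m$.

Let $S_d$ be the minimum size. By homogeneity, $T_d^*=2S_d$. We write $N(A)$ for the total weight of a set $A$ of arms, or of the arms whose means lie in a region $A$. Let $U$ be the set of arms in clusters with at least two members.

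**Lemma 1.** *Let $r=1$, and let $N$ be a $k$-certificate of size $S$. Then:*

*(a) $N_i|\theta_i-\theta_j|^2\ge1$ whenever $i$ and $j$ lie in different clusters, and $S\ge\Delta^{-2}\ge1$;*

*(b) $N(B(\theta_m,1))\ge1$ for all $m\in U$;*

*(c) $|U|\le16M^{2/(k+2)}S$.*

The constraints (1) are not convex. Their standard semidefinite relaxation has variables $Y=[y_1,\dots,y_M]\in\mathbb R^{k\times M}$ and $G\succeq Y^\top Y$. It minimizes
$$\tfrac12\sum_mw_m\big(G_{mm}-2\langle\theta_m,y_m\rangle+|\theta_m|^2\big)$$
subject to $G_{pp}+G_{qq}-2G_{pq}\ge G_{ii}+G_{jj}-2G_{ij}$ for all $p\in P$, $q\in Q$. Let $\psi_k^{\rm SDP}(w,\theta)$ be its smallest value over all witnesses.

**Theorem 1.** *For every instance $\theta\in(\mathbb R^k)^M$, every $w\in\mathbb R_+^M$ and every $d>k$,*
$$\psi_d(w,\theta)=\psi_{k+1}(w,\theta)=\psi_k^{\rm SDP}(w,\theta).$$
*Hence $T_k^*\le T_{k+1}^*=T_{k+2}^*=\cdots$.*

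The proof reads the relaxation as an embedding in higher dimension, as in [9], and then uses a sign argument for bipartite constraints, as in [10].

**Remark 1.** The parameter space $\Theta$ is compact in [1], whereas ours is $\mathbb R^d$. The certificates are the same once $\Theta$ contains the balls of radius $\max_{i,j}|\theta_i-\theta_j|$ about the means. Indeed, the first inequality in Lemma 1(a) holds in either model, and it confines every $\lambda$ with $\|\lambda-\theta\|_N<1$ to these balls.

## IV. The Price of a Blank Coordinate

Define
$$\Gamma_k(M)=\sup\frac{T_{k+1}^*(\theta)}{T_k^*(\theta)},$$
where the supremum is over all $K$ and all instances of $M$ arms in $\mathbb R^k$. To bound it, we convert a $k$-certificate $N$ of size $S$ into a $(k+1)$-certificate. The ratio is scale invariant, so we take $r=1$.

**Cubes:** Tile $\mathbb R^k$ by half-open cubes of diameter $1/4$, and subdivide them dyadically. Keep only the cubes that contain the mean of an arm in $U$, and write $m\in I$ if $m\in U$ and $\theta_m$ lies in $I$. A cube of level $t\ge0$ has diameter $2^{-t}/4$. The cubes of level $0$ are called *cells*.

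**Radii:** For a cell $c$ with center $z_c$, let $\rho(c)$ be the largest $\rho\in\{1,2,4,\dots\}$ such that
$$\rho^2N(B(z_c,4\rho))\le S. \tag{2}$$
The value $\rho=1$ qualifies, and Lemma 1(b) forces $\rho\le\sqrt S$. Each cube $I$ inherits the radius $\rho(I)$ of its cell.

**Weights:** A cube $I$ of level $t\ge1$ is *light* if $4^{-t}N(I)<1/\rho(I)$. All other cubes, including the cells, are *heavy*. Put
$$\gamma(I)=\begin{cases}4^{-t}N(I),&I\text{ light},\\ 1/\rho(I),&I\text{ heavy}.\end{cases}$$

**Lemma 2.** *The following vector is a $(k+1)$-certificate:*
$$N'_m=10^4\Big(N_m+\mathbf 1\{m\in U\}+\sqrt S\sum_{I\ni m}\gamma(I)\frac{N_m}{N(I)}\Big).$$

We prove Lemma 2 by flattening an alternative from $\mathbb R^{k+1}$ into $\mathbb R^k$. Projection narrows its cut, and there are two ways to repair this. We can move the offending arms onto nearby arms on the same side, or we can push their surroundings outward. The two values of $\gamma$ pay for these two repairs.

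**Lemma 3.** *$\sum_I\gamma(I)\le C_k\sqrt S\,M^{k/(2k+2)}\log M$, where $C_k$ depends only on $k$.*

Lemmas 1–3 give the upper bound in our main result. The lower bound comes from Example 1 in Section VI.

**Theorem 2.** *For each $k\ge1$ there are $c_k,C_k>0$ such that, for all $M\ge3$,*
$$c_kM^{\frac2{k+2}}\le\Gamma_k(M)\le C_k\Big(M^{\frac2{k+2}}+M^{\frac k{2k+2}}\log M\Big).$$
*In particular, $\Gamma_k(M)=\Theta(M^{2/(k+2)})$ for $k=1,2,3$.*

The next bounds hold instance by instance, and their constants do not depend on $k$.

**Theorem 3.** *Every instance in $\mathbb R^k$ satisfies:*

*(a) $T_{k+1}^*/T_k^*\le272\,(r/\Delta)^2M^{2/(k+2)}$;*

*(b) $T_{k+1}^*/T_k^*\le1+8M\Delta/r$;*

*(c) $\psi_k(w,\theta)\le4\psi_{k+1}(w,\theta)$ for $w=(1/M,\dots,1/M)$.*

**Remark 2.** Example 1 has $\Delta\ge3r/4$. Hence, by (a), the worst-case price over instances with $\Delta\ge r/2$ is $\Theta(M^{2/(k+2)})$ for every fixed $k$. By (b), a blank coordinate is almost free when $\Delta\ll r/M$.

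## V. Lifted Bandit Clustering Algorithm (LBC) and Its Performance Analysis

LBC follows the explore-and-verify pattern of [8], [12], with certificates computed one dimension higher than the data. Put $\Lambda=1+\log(1/\delta)$, $\zeta=\Lambda^{-1/8}/2$ and
$$\beta_s=(1-\zeta)^{-2}\Big(\sqrt{Md}+\sqrt{2\log(2^s/\delta)}\Big)^2.$$
Each round $s=1,2,\dots$ uses fresh samples.

**Sampling rule:** Pull every arm $\lceil s\sqrt\Lambda\rceil$ times, and let $\hat\theta$ be the sample means. Compute a smallest $(d+1)$-certificate $N$ for $\hat\theta$. If its size exceeds $s\Lambda^{1/8}$, go to the next round. Otherwise pull each arm $m$ another $\lceil\beta_sN_m\rceil$ times, and let $\bar X$ be the means of these new samples.

**Stopping rule:** Stop if $\|\bar X-\hat\theta\|_N\le\zeta$.

**Declaration rule:** Output $\mathcal C(\hat\theta)$.

**Theorem 4.** *LBC is $\delta$-PC, and*
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le T_{d+1}^*(\theta).$$
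*If the means lie in a proper affine subspace of $\mathbb R^d$, the right side equals $T_d^*(\theta)$. The variant that uses $d$-certificates is $\delta$-PC and attains $T_d^*(\theta)$ on every instance.*

**Remark 3.** By Theorem 1, LBC finds $N$ by minimizing $\sum_mN_m$ subject to $2\psi_d^{\rm SDP}(N,\hat\theta)\ge1$. This is a convex program, although the number of witnesses is exponential in the largest cluster size. LBC is asymptotically optimal on all instances when $d\ge M$. When the means span $\mathbb R^d$, Theorems 2 and 3 with $k=d$ bound what it loses.

## VI. Examples

**Example 1:** Let $K=2$, $\alpha=1/(4\sqrt k)$, $n=\lfloor M^{1/(k+2)}\rfloor$ and $R=[-n\alpha,n\alpha]^k$, with $M$ large. Place a *grid arm* at each point of $\alpha\mathbb Z^k\cap R$, and one *outer arm* at $(n\alpha+1)e_1$. Place the remaining *inner arms* anywhere in $\frac12R$. The outer arm is a cluster by itself, $r=1$, and $b\le1/4$.

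Within $\mathbb R^k$, an inner arm must travel far to leave its cluster, so a rough estimate of its mean suffices. With a blank coordinate, it can leave by a move of length $1$. Appendix E gives the following slopes. The blank coordinate reduces the gain from adaptive sampling to a constant factor.

| | Dimension $k$ | Any dimension $d>k$ |
|---|---|---|
| Optimal sampling | $\Theta(M^{k/(k+2)})$ | $\Theta(M)$ |
| Round robin ($1/\psi$ at uniform $w$) | $\Theta(M)$ | $\Theta(M)$ |

**Example 2:** For the collinear instances in $\mathbb R^5$ used in [1], Theorem 1 gives $T_5^*=T_2^*$. The semidefinite relaxation in dimension $5$ is exact at these instances, and LBC is asymptotically optimal on them.

## VII. Conclusion

The optimal slope in single-linkage BC depends on the ambient space as well as on the distances between the means. Discarding all blank coordinates but one leaves it unchanged. Discarding the last one can divide it by a factor of order $M^{2/(k+2)}$, and this order is the largest possible for $k\le3$. We have not determined the worst-case exponent for $k\ge4$. It lies between $2/(k+2)$ and $k/(2k+2)$.

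# Technical Appendix

In Appendices A–F we take $r=1$ and fix a shortest bridge $(i_0,j_0)$. The symbol $\lesssim$ hides constants that depend only on $k$.

## A. Proof of Lemma 1

(a) Moving arm $i$ onto $\theta_j$ gives a bridge of length zero, and hence an alternative. This proves the first claim. For the second, take a cut of width $b$. One end of $(i_0,j_0)$ lies outside its cluster. Moving that end by $\Delta$ toward the other gives an alternative, so $S\Delta^2\ge1$.

(b) If the ball contains $\theta_{i_0}$ or $\theta_{j_0}$, use (a). Otherwise, push the other arms of $m$'s cluster that lie in the ball out to its boundary. Each moves by at most $1$. The cut isolating $m$ now has width at least $1$, and $(i_0,j_0)$ is unchanged. This is an alternative, so the moved arms have total weight at least $1$.

(c) Choose a maximal subset of $U$ with pairwise distances greater than $2$. By (b), it has at most $S$ members. The balls of radius $3$ about them cover $\bigcup_{m\in U}B(\theta_m,1)$. Comparing volumes, each ball $B(\theta_m,4S^{1/k})$ contains an uncovered point.

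For $m\in U\setminus\{i_0,j_0\}$, moving $m$ to that point gives an alternative. Hence $N_m\ge1/(16S^{2/k})$. By (a), this inequality also holds for $i_0$ and $j_0$. Summing over $U$ gives $|U|\le16S^{(k+2)/k}$, so $|U|^{k/(k+2)}\le16S$. Multiplying by $|U|^{2/(k+2)}\le M^{2/(k+2)}$ proves (c). ∎

## B. Proof of Theorem 1

Appending zeros preserves (1), so $\psi_d$ is nonincreasing in $d$.

Conversely, let $\lambda_m=(y_m,z_m)\in\mathbb R^k\times\mathbb R^{d-k}$ satisfy (1). Replace $z_m$ by the scalar $h_m=\pm|z_m|$. Use the sign $+$ on $P$, the sign $-$ on $Q$, and equal signs on $i$ and $j$. This is possible because $j\notin P\cup Q$. Each distance to $\theta_m$ is unchanged, while
$$|h_p-h_q|=|z_p|+|z_q|\ge|z_p-z_q|,\qquad |h_i-h_j|\le|z_i-z_j|.$$
Thus (1) still holds, and $\psi_{k+1}\le\psi_d$.

Finally, $G\succeq Y^\top Y$ holds exactly when $G=Y^\top Y+Z^\top Z$ for some $Z=[z_1,\dots,z_M]\in\mathbb R^{M\times M}$. With $\lambda_m=(y_m,z_m)$, the relaxed constraints become (1), and the objective becomes $\frac12\|\lambda-\theta\|_w^2$. Hence $\psi_k^{\rm SDP}=\psi_{k+M}=\psi_{k+1}$. ∎

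## C. Proof of Lemma 2

Suppose that $\lambda\in\mathrm{Alt}_{k+1}(\theta)$ and $\|\lambda-\theta\|_{N'}<1$. We construct $\mu\in\mathrm{Alt}_k(\theta)$ with $\|\mu-\theta\|_N<1$, which is a contradiction. The construction has three steps.

1. Project onto $\mathbb R^k$, charging the loss of width to arms outside the bridge.
2. Move arms onto representatives of suitable cubes.
3. Restore the width by expanding space around the representatives of heavy cubes.

Put $\varepsilon=1/100$ and $\eta=\varepsilon/\sqrt S\le\varepsilon$. Write $\lambda_m=(y_m,h_m)$ and $u_m=|\lambda_m-\theta_m|$. All $N_m$ are positive by Lemma 1(a), so we may define $\langle f\rangle_I=\sum_{m\in I}N_mf_m/N(I)$. The three terms of $N'$ give
$$\|u\|_N<\varepsilon,\qquad u_m<\varepsilon\ \ (m\in U),\qquad\sum_I\gamma(I)\langle h^2\rangle_I<\varepsilon\eta. \tag{3}$$

Choose a witness satisfying (1), and let $D=P\cup Q$. We may assume that $(i,j)$ minimizes $L=|\lambda_i-\lambda_j|$ over all bridges. By (3) and Lemma 1(a), each end of a bridge moves by at most $\varepsilon$ times the original length of that bridge. Therefore
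$$1-2\varepsilon\le L\le1+2\varepsilon,\qquad|\theta_i-\theta_j|\le1.05,\qquad u_i,u_j\le2\varepsilon.$$
For $p\in P$ and $q\in Q$ we have $|\theta_p-\theta_q|\ge1-4\varepsilon$. So the arms of any cell that meets $D$ lie all in $P$ or all in $Q$.

**Step 1: Projection.** Put $x_i=0$ and $x_m=7h_m^2$ for $m\ne i$.

**Claim 1.** *There is $v\in(\mathbb R^k)^M$ such that $|v_m-\theta_m|\le2u_m$ for all $m$, the length $\ell=|v_i-v_j|$ lies in $[0.9,1.1]$, and*
$$|v_p-v_q|\ge\ell-x_p-x_q\qquad(p\in P,\ q\in Q). \tag{4}$$

*Proof.* By (1),
$$|y_p-y_q|\ge\sqrt{L^2-(h_p-h_q)^2}\ge L-3(h_p^2+h_q^2).$$
If $i\notin D$, take $v=y$, noting that $L-4\varepsilon\le\ell\le L$.

Otherwise, assume by symmetry that $i\in P$. For $m\in Q\cup\{j\}$, let $v_m$ be the point on the ray from $y_i$ through $y_m$ at distance $(|\lambda_m-\lambda_i|^2-h_i^2)^{1/2}$ from $y_i$. For all other arms, put $v_m=y_m$.

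For a moved arm, the old and new distances from $y_i$ both exceed $0.9$, and their squares differ by $|h_m^2-2h_ih_m|$. Hence
$$|v_m-y_m|\le h_m^2+2|h_ih_m|\le u_m.$$
Now $0.9\le\ell=(L^2-h_i^2)^{1/2}\le L-h_i^2/3$, and $|v_i-v_q|\ge\ell$ for all $q\in Q$. For $p\ne i$, the inequality $2|h_ih_q|\le h_i^2/3+3h_q^2$ gives
$$|v_p-v_q|\ge L-h_i^2/3-3h_p^2-7h_q^2\ge\ell-x_p-x_q.\qquad\square$$

**Step 2: Representatives.** Call a cube *bad* if it is light and $\langle h^2\rangle_I>\eta$. Writing $t(I)$ for the level of $I$, (3) gives
$$\sum_{I\text{ bad}}4^{-t(I)}N(I)\le\varepsilon. \tag{5}$$
By Markov's inequality, every cube $I$ contains an arm $\pi(I)$ with
$$u_{\pi(I)}\le3\langle u\rangle_I,\qquad h_{\pi(I)}^2\le3\langle h^2\rangle_I.$$

For $m\in D\setminus\{i\}$, consider the decreasing chain of cubes containing $m$. If the chain has a bad cube, let $I_m$ be the parent of the first one. This parent exists because cells are heavy. Otherwise, let $I_m$ be a cube of the chain so small that all its arms have mean $\theta_m$. In both cases $I_m$ is not bad. Put $v'_m=v_{\pi(I_m)}$ for these arms, and $v'_m=v_m$ for the rest.

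Let $u_m^*=\sup_{I\ni m}\langle u\rangle_I$ for $m\in U$, and $u_m^*=0$ otherwise. Doob's $L^2$ maximal inequality, for the dyadic filtration and the measure $N$ on $U$, gives $\|u^*\|_N\le2\|u\|_N$. For $m\in D\setminus\{i\}$,
$$|v'_m-\theta_m|\le|\theta_{\pi(I_m)}-\theta_m|+6u_m^*.$$
The first term is at most $2^{-t}$ if the first bad cube of $m$ has level $t$, and is zero if $m$ has no bad cube. The remaining arms have $|v'_m-\theta_m|\le2u_m$. By (3) and (5),
$$\|v'-\theta\|_N\le\sqrt\varepsilon+14\varepsilon. \tag{6}$$

Put $a_I=21\langle h^2\rangle_I$, so that $x_{\pi(I)}\le a_I$. If $I_m$ is light, then $a_{I_m}\le21\eta$, because $I_m$ is not bad. For $m\in D$, let $\xi_m=a_{I_m}$ if $m\neq i$ and $I_m$ is heavy, and let $\xi_m=0$ otherwise. The arms $m$ and $\pi(I_m)$ share a cell, so they lie on the same side of the cut. Thus (4) gives
$$|v'_p-v'_q|+\xi_p+\xi_q\ge\ell-42\eta\qquad(p\in P,\ q\in Q). \tag{7}$$
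We also have $|v'_p-v'_q|\ge1-8\varepsilon>0$.

**Step 3: Expansion.** Define
$$\phi_\rho(z)=\frac z{|z|}\Big(1-\frac{|z|}\rho\Big)_+,\qquad\phi_\rho(0)=0.$$
Let $f(t)=t$ for $0\le t\le\rho$ and $f(t)=(t^2+\rho^2)/(2\rho)$ for $t\ge\rho$. Then $\phi_\rho(z)+z/\rho$ is a subgradient of the convex function $f(|z|)$, so it is a monotone map. Consequently, for $z\ne z'$ and any center $o$,
$$\Big\langle\phi_\rho(z-o)-\phi_\rho(z'-o),\frac{z-z'}{|z-z'|}\Big\rangle\ge\mathbf 1\{o\in\{z,z'\}\}-\frac{|z-z'|}\rho. \tag{8}$$
The indicator is justified because the left side equals $(1-|z-z'|/\rho)_+$ when $o\in\{z,z'\}$.

Let $\mathcal H$ be the set of heavy cubes among the $I_m$. Define
$$F(z)=\sum_{I\in\mathcal H}a_I\,\phi_{\rho(I)}(z-v_{\pi(I)}),\qquad\sigma=\sum_{I\in\mathcal H}\frac{a_I}{\rho(I)}.$$
By (3), $\sigma\le21\varepsilon\eta\le\eta$. Put
$$\mu_m=v'_m+F(v'_m)\ \ (m\in D\cup\{i\}),\qquad\mu_j=v_j+F(v_i)+44\eta\,\frac{v_i-v_j}\ell,$$
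and $\mu_m=v'_m$ for the other arms. Then $|\mu_i-\mu_j|=\ell-44\eta$. For $p\in P$ and $q\in Q$, (8) and then (7) give
$$|\mu_p-\mu_q|\ge(1-\sigma)|v'_p-v'_q|+\xi_p+\xi_q\ge(1-\sigma)(\ell-42\eta)\ge\ell-44\eta.$$
Hence $\mu\in\mathrm{Alt}_k(\theta)$.

It remains to bound the cost. Fix $I\in\mathcal H$, with cell $c$ and radius $\rho$. We have $|v_{\pi(I)}-z_c|\le1/8+2\varepsilon$, and $|v'_m-\theta_m|\le1/4+2\varepsilon$ for $m\in D\cup\{i\}$. So the term of $F$ indexed by $I$ moves such an arm only if $|\theta_m-z_c|\le\rho+1/2$. It moves $j$ only if it moves $i$.

All arms moved by this term therefore have means in $B(z_c,4\rho)$, and each moves by at most $a_I$. By (2), the displacement caused by this term has $N$-norm at most $a_I\sqrt S/\rho$. The sum of these norms over $\mathcal H$ is at most $\sigma\sqrt S\le\varepsilon$. The additional shift of $j$ has $N$-norm at most $44\eta\sqrt S=44\varepsilon$. Together with (6),
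$$\|\mu-\theta\|_N\le\sqrt\varepsilon+59\varepsilon=0.69<1.$$
This contradicts the assumption that $N$ is a $k$-certificate. ∎

## D. Proof of Lemma 3

Let $n_\rho$ be the number of cells of radius $\rho$. We bound it in two ways.

First, choose one arm in each cell. The unit balls about the chosen means each have weight at least $1$, by Lemma 1(b), and any point lies in $O_k(1)$ of them. Hence $n_\rho\lesssim S$.

Second, maximality in (2) gives $N(B(z_c,8\rho))>S/(4\rho^2)$ for each cell of radius $\rho$. Any point lies in $O_k(\rho^k)$ of these balls. Hence $n_\rho\lesssim\rho^{k+2}$.

Let $W_{\rho,t}$ be the sum of $\gamma(I)$ over the cubes of radius $\rho$ and level $t$, and put $g=2^t$. There are at most $\min\{n_\rho g^k,M\}$ such cubes, and each has $\gamma(I)\le1/\rho$. For $t\ge1$, we also have $\gamma(I)\le N(I)/g^2$. For $t=0$, we have $W_{\rho,0}\le n_\rho\lesssim S$. Thus
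$$W_{\rho,t}\lesssim\min\Big\{\rho^{k+1}g^k,\ \frac{Sg^k}\rho,\ \frac M\rho,\ \frac S{g^2}\Big\}.$$
Taking the geometric mean of the first two entries, and of the last two, gives
$$W_{\rho,t}\lesssim\sqrt S\,\min\Big\{(\rho g^2)^{k/2},\ \Big(\frac M{\rho g^2}\Big)^{1/2}\Big\}.$$
At most $n+1$ pairs $(\rho,t)$ have $\rho g^2=2^n$. Therefore
$$\sum_I\gamma(I)\lesssim\sqrt S\sum_{n\ge0}(n+1)\min\big\{2^{nk/2},(M2^{-n})^{1/2}\big\}.$$
The two entries agree at $2^n=M^{1/(k+1)}$, where they equal $M^{k/(2k+2)}$. Their minimum decays geometrically on both sides of this point, which proves the lemma. ∎

## E. Proof of Theorem 2

*Upper bound.* Apply Lemma 2 to a smallest $k$-certificate. This gives
$$S_{k+1}\le10^4\Big(S_k+|U|+\sqrt{S_k}\sum_I\gamma(I)\Big).$$
Divide by $S_k$ and use Lemmas 1(c) and 3. For $k\le3$ we have $k/(2k+2)<2/(k+2)$, so the logarithmic term is of lower order.

*Lower bound.* Since $\Gamma_k(M)\ge1$, it suffices to treat large $M$. Then Example 1 has at least $M/2$ inner arms.

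Give weight $64$ to the grid arms and the outer arm, and weight $4/(n\alpha)^2$ to the inner arms. Let $\lambda\in(\mathbb R^k)^M$ satisfy $\|\lambda-\theta\|_N<1$. The grid arms and the outer arm move by less than $1/8$, and the inner arms remain in $R$.

Every point of $R$ is within $1/8$ of a grid point. So under $\lambda$, each inner arm is within $1/4$ of a grid arm, and adjacent grid arms are within $1/2$ of each other. Every cut therefore has width at most $1/2$. Every bridge has length at least $3/4$. Hence $\lambda\notin\mathrm{Alt}_k(\theta)$, and
$$S_k\le64\big((2n+1)^k+1\big)+64kM/n^2\lesssim M^{k/(k+2)}.$$

In dimension $k+1$, moving one inner arm by $e_{k+1}$ puts it at distance at least $1$ from every other arm and leaves the shortest bridge unchanged. Every $(k+1)$-certificate therefore gives each inner arm weight at least $1$. Thus $S_{k+1}\ge M/2$, which proves the lower bound. ∎

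For the table in Section VI, Lemma 1(c) gives $S_k\gtrsim M^{k/(k+2)}$. The constant weight $16/\Delta^2$ is a certificate in every dimension, so all four slopes are $O(M)$. The round-robin slope is at least $T_d^*$, and Theorem 3(c) transfers the resulting lower bound from dimension $k+1$ to dimension $k$.

## F. Proof of Theorem 3

Let $N$ be a smallest $k$-certificate, of size $S$.

(a) Put $N'_m=16\Delta^{-2}(N_m+\mathbf 1\{m\in U\})$, and suppose that $\lambda\in(\mathbb R^{k+1})^M$ has $\|\lambda-\theta\|_{N'}<1$. Arms in $U$ move by less than $\Delta/4$, so every cut has width less than $1-\Delta/2$. By Lemma 1(a), every bridge keeps more than a fraction $1-\Delta/2$ of its length. Hence $N'$ is a $(k+1)$-certificate. By Lemma 1(c), its size is at most $272\Delta^{-2}M^{2/(k+2)}S$.

Parts (b) and (c) use the following repair. Let $\lambda=(y,h)\in\mathrm{Alt}_{k+1}(\theta)$, put $E=\sum_m|\lambda_m-\theta_m|^2$ and $H=\sum_mh_m^2$, and suppose that $E<1/8$. The bridge in (1) has length $L\ge1-\sqrt{2E}>1/2$. Hence
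$$|y_p-y_q|\ge\sqrt{L^2-2H}\ge L-4H,\qquad|y_i-y_j|\le L.$$
Moving $y_j$ toward $y_i$ by $\min\{4H,|y_i-y_j|\}$ therefore turns $y$ into some $\mu\in\mathrm{Alt}_k(\theta)$.

(b) Put $N'_m=N_m+8\sqrt S$, and suppose that $\lambda\in\mathrm{Alt}_{k+1}(\theta)$ has $\|\lambda-\theta\|_{N'}<1$. Then $E<1/8$, since $S\ge1$. With $x=8\sqrt SH$, the repair gives
$$\|\mu-\theta\|_N\le\|y-\theta\|_N+4H\sqrt S<\sqrt{1-x}+x/2\le1,$$
a contradiction. Hence $S_{k+1}\le S+8M\sqrt S$. Now use $S\ge\Delta^{-2}$.

(c) Let $\lambda\in\mathrm{Alt}_{k+1}(\theta)$. If $E<1/8$, then $4H\le\sqrt{2H}$, and the repair gives
$$\sum_m|\mu_m-\theta_m|^2\le\big(\sqrt{E-H}+\sqrt{2H}\big)^2\le3E.$$
If $E\ge1/8$, start from $\theta$ and move $i_0$ and $j_0$ to their midpoint. This is an alternative in $\mathbb R^k$ with total squared displacement $1/2\le4E$. ∎

## G. Proof of Theorem 4

Almost surely $\hat\theta$ has no ties, so $N$ exists and has positive entries. Given $\hat\theta$, the variable $\beta_s\|\bar X-\theta\|_N^2$ is bounded above by a $\chi^2_{Md}$ variable.

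*Error probability.* If $\mathcal C(\hat\theta)\ne\mathcal C(\theta)$, then $\theta\in\mathrm{Alt}_{d+1}(\hat\theta)$, so $\|\theta-\hat\theta\|_N\ge1$. Stopping then requires $\|\bar X-\theta\|_N\ge1-\zeta$. The Gaussian bound $\mathbb P(\chi_n\ge\sqrt n+\sqrt{2x})\le e^{-x}$ shows that this has probability at most $2^{-s}\delta$ in round $s$. The total error probability is at most $\delta$.

*Stopping time.* Put $S=S_{d+1}(\theta)$. The constants below may depend on $\theta$, $M$ and $d$. We have
$$S^{-1/2}=\sup_{w\in\mathcal P_M}\ \inf_{\lambda\in\mathrm{Alt}_{d+1}(\theta)}\|\lambda-\theta\|_w.$$
So among instances with a given clustering, $S^{-1/2}$ is $1$-Lipschitz for the norm $\max_m|\theta_m|$.

Let $\kappa=\frac14\min\{\Delta,S^{-1/2}\}$, and let $\mathcal E_s$ be the event that $\max_m|\hat\theta_m-\theta_m|\le\kappa\zeta$ in round $s$. On $\mathcal E_s$, the clusterings agree, the size of $N$ is at most $S(1-\zeta/4)^{-2}\le2S$, and $\|\hat\theta-\theta\|_N\le\zeta/2$.

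Suppose that $s\Lambda^{1/8}\ge2S$. Then round $s$ stops whenever $\mathcal E_s$ holds and $\|\bar X-\theta\|_N\le\zeta/2$. By Markov's inequality, one of these conditions fails with probability at most
$$\frac{Md}{s\sqrt\Lambda\,\kappa^2\zeta^2}+\frac{4Md}{\beta_s\zeta^2}.$$
For fixed $\delta$, this tends to $0$ as $s\to\infty$. The rounds are independent, so LBC stops almost surely.

For small $\delta$, the bound applies to every round and is at most some $p=O(\Lambda^{-1/4})$. Round $s$ always uses $O(s^2\Lambda^{9/8})$ samples. On $\mathcal E_1$, the first round uses at most $(2S+o(1))\Lambda$ samples. Therefore
$$\mathbb E_\theta[\tau_\delta]\le(2S+o(1))\Lambda+O(\Lambda^{9/8})\Big(p+\sum_{s\ge2}s^2p^{s-1}\Big)=\big(T_{d+1}^*(\theta)+o(1)\big)\Lambda.$$

If the means lie in a proper affine subspace, Theorem 1 gives $T_{d+1}^*=T_d^*$. Replacing $d+1$ by $d$ throughout the argument proves the statement about the variant. ∎
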